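# Exact Orthogonality in Logarithmic Precision and Drift-Free Stochastic Flows on the Orthogonal Group

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal matrix stored with finitely many digits is usually no longer orthogonal. The standard way to make it exactly orthogonal uses $O(d\log(d/\varepsilon))$ bits per entry for accuracy $\varepsilon$ in dimension $d$. We prove that $\Theta(\log(d/\varepsilon))$ bits are necessary and sufficient, in ordinary binary fixed point, and that such a rounding can be computed in matrix multiplication time. On Stiefel manifolds $\mathcal{ST}(d,k)$ with $k=o(d)$ we also find the leading constant: the word length is $(2+o(1))\log_2(1/\varepsilon)+O(\log d)$. As an application we construct stochastic gradient flows on $\mathcal O(d)$ that have exactly orthogonal iterates, logarithmic word length and almost quadratic amortized bit complexity per step. They converge at the usual rate of block sampling.

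## 1. Introduction and Related Work

Optimization under orthogonality constraints is usually analyzed over the real numbers. The iterates are assumed to lie on the Stiefel manifold $\mathcal{ST}(d,k)=\{X\in\mathbb R^{d\times k}:X^\top X=I\}$ or on the orthogonal group $\mathcal O(d)=\mathcal{ST}(d,d)$. A stored matrix only lies near the manifold, and this matters in several settings:

- **geometric optimization:** Choromanski et al. (2020) identify two obstacles to Riemannian methods on $\mathcal O(d)$, the cubic cost of a step and numerical drift away from the manifold;
- **quantized recurrent networks:** a transition matrix is applied many times, so rounding errors in its singular values compound (Foucault et al., 2024);
- **long integrations:** even a single rounded plane rotation causes systematic drift (Hénon & Petit, 1998);
- **exact algorithms:** some algorithms in the Turing model need changes of basis that are both rational and orthogonal (Del Pia, 2026).

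Choromanski et al. address the first obstacle by rotating only within the blocks of a random partition of the coordinates, for instance a matching. Related updates appear in Shalit & Chechik (2014) and Han et al. (2025). These methods are feasible in real arithmetic, but every rounding takes them off the manifold. Landing methods (Ablin & Peyré, 2022) accept infeasible iterates and control the violation. We ask whether an optimizer with short words can stay *exactly* on $\mathcal O(d)$ and still reach every part of it.

This is a Diophantine question: one needs an integer solution of $A^\top A=q^2I$ near a prescribed real solution, with $q$ small. The classical method rounds the skew-symmetric parameter of the Cayley transform. The denominator is then a $d\times d$ determinant, with $O(d\log(d/\varepsilon))$ bits. We know of no better earlier bound that is uniform in $d$.

Short solutions are known in dimensions two and three (Canny et al., 1992; Milenkovic & Milenkovic, 1997) and for a single column (Schmutz, 2008; Bahrdt & Seybold, 2017). For one column and fixed $d\ge5$, Sardari (2019) found the optimal exponent by the circle method. Automorphic methods treat entire groups (Guilloux, 2007; Ghosh et al., 2013; Dalal et al., 2025), but they fix the group and let the denominator grow.

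Our contributions are as follows.

1. **Optimal Word Length:** Every orthogonal matrix is within $\varepsilon$ of an exactly orthogonal matrix with $O(\log(d/\varepsilon))$ binary digits per entry, and this order is optimal (Sec. 2). The dependence on $d$ improves exponentially.
2. **Fast Exact Rounding:** Such a matrix can be found in matrix multiplication time (Sec. 3).
3. **The Sharp Exponent for Thin Frames:** As $k/d\to0$, the optimal exponent for one column is attained by all $k$ columns at once, in polynomial time (Sec. 4).
4. **Drift-Free Stochastic Flows:** Nested block sampling gives sub-cubic steps, exact feasibility and short words simultaneously (Sec. 5).

We borrow three devices. Completing one rounded vector by four squares in spare coordinates, and encoding a matrix as a reflection in twice the dimension, come from quantum circuit synthesis (Kliuchnikov et al., 2013; Kliuchnikov, 2013). Planting the powers of a base in a matrix comes from lattice trapdoors (Micciancio & Peikert, 2012). The halving argument in Sec. 7.5 is modeled on a commutator argument of Fack (1982). The main new step solves all the orthogonality equations among $r$ columns with only $O(r)$ spare coordinates. All proofs are in the Appendix.

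## 2. The Arithmetic of the Orthogonal Group

We write $\|\cdot\|$, $\|\cdot\|_{\mathcal F}$ and $|\cdot|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. Logarithms are binary.

**Definition 2.1 (word length).** Let
$$\mathcal{ST}_b(d,k)=\mathcal{ST}(d,k)\cap2^{-b}\mathbb Z^{d\times k},\qquad \mathcal O_b(d)=\mathcal{ST}_b(d,d).$$
The word length $b(d,k,\varepsilon)$ is the least $b$ such that every point of $\mathcal{ST}(d,k)$ is within spectral distance $\varepsilon$ of $\mathcal{ST}_b(d,k)$.

Word lengths add under multiplication: $\mathcal O_a(d)\,\mathcal O_b(d)\subseteq\mathcal O_{a+b}(d)$. Factoring a general matrix into about $d$ layers of Givens rotations therefore gives a bound linear in $d$ again.

**Theorem 2.2 (the price of exact orthogonality).** *There is an absolute constant $C$ such that for all $d\ge6$, $1\le k\le d$ and $0<\varepsilon\le1/2$,*
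$$\max\Big\{2\log\tfrac1\varepsilon-3,\ \tfrac12\log d-1\Big\}\ \le\ b(d,k,\varepsilon)\ \le\ \Big(2+C\sqrt{k/d}\Big)\log\tfrac1\varepsilon+C\log d .$$
*In particular, $b(d,k,\varepsilon)=\Theta(\log(d/\varepsilon))$ uniformly in $k$.*

Some restriction on $d$ is needed. If a sum of four squares is divisible by $8$, all four are even, so for $d\le4$ there are only finitely many dyadic unit vectors. We omit $d=5$ because our algorithm needs four spare coordinates to round a plane rotation.

The upper bound $O(\log(d/\varepsilon))$ passes to other homogeneous spaces. Orthogonal matrices at distance less than $2$ have the same determinant, which covers $\mathcal{SO}(d)$. If $V\in\mathcal{ST}_b(d,k)$, then $VV^\top$ is an exact projection with $2b$ bits, which covers the Grassmannian.

## 3. Exact Rounding on the Orthogonal Group

Let $\omega_0$ be any constant larger than the exponent of matrix multiplication. With schoolbook multiplication, take $\omega_0=3$. Algorithms may read their real inputs to any requested precision.

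**Theorem 3.1 (exact rounding).** *Given $X\in\mathcal O(d)$, $d\ge6$, and $0<\varepsilon\le1/2$, a Las Vegas algorithm returns $\widehat X\in\mathcal O_b(d)$ with $\|\widehat X-X\|\le\varepsilon$ and $b=O(\log(d/\varepsilon))$. It uses $d^{\omega_0}\operatorname{polylog}(d/\varepsilon)$ bit operations in expectation.*

The construction has three parts: **(1)** solving a quadratic matrix equation digit by digit, **(2)** using the solution to round frames that have spare coordinates, and **(3)** reducing a square matrix to a constant number of such frames.

### 3.1. Digit elimination

The orthogonality equations are indexed by the edges of a complete graph. We orient it as a transitive tournament and attach a few unknown digits to each edge. If the edges are processed in the order of their tails, every equation is linear in its own digits.

**Lemma 3.2 (digit elimination).** *Let $B,\ell,r,M$ be positive integers with $B$ even and $Mr\ell B^2\le B^\ell$. Let $R\in\mathbb Z^{r\times r}$ be symmetric, with off-diagonal entries at most $B^\ell/4$ in absolute value. There are strictly upper triangular integer matrices $U_0,\dots,U_{\ell-1}$ with $|U_l|_\infty\le B/2$ such that*
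$$\sum_{l<\ell}\Big(B^l(U_l+U_l^\top)+M\,U_l^\top U_l\Big)\tag{1}$$
*agrees with $R$ off the diagonal. The diagonal entries of (1) are multiples of $M$ in $[0,Mr\ell B^2/4]$.*

### 3.2. Frames with spare coordinates

Shrink a frame slightly and round its entries. Its Gram matrix now falls short of the target by a matrix with a large diagonal and small off-diagonal entries. Three digits per edge and four squares per vertex make up the difference exactly.

**Lemma 3.3 (exact completion).** *For $Y\in\mathcal{ST}(m,r)$ and $0<\varepsilon\le1/2$ there is $V\in\mathcal{ST}_b(m+7r-3,r)$ with*
$$\Big\|V-\begin{pmatrix}Y\\0\end{pmatrix}\Big\|\le\varepsilon,\qquad b=3\log\tfrac1\varepsilon+O(\log 2m).$$
*It can be computed in expected time $m^{\omega_0}\operatorname{polylog}(m/\varepsilon)$.*

The number of spare coordinates is linear in $r$, so a constant fraction of all $d$ directions can share one short denominator.

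### 3.3. Local reflections

**Definition 3.4 (local reflection).** A local reflection is a matrix $I-2YY^\top$, where $Y\in\mathcal{ST}(d,r)$ has at least $7r-3$ zero rows.

**Lemma 3.5 (bounded factorization).** *Let $X\in\mathcal O(d)$ with $d\ge6$.*

*(a) $X$ is a product of signed permutation matrices and at most $210$ local reflections. If $d\ge42$, then $110$ suffice.*

*(b) There is a product of signed permutation matrices and $O(1)$ local reflections within $\varepsilon$ of $X$ whose factors, and their frames $Y$, can be computed to accuracy $\varepsilon$ in time $d^{\omega_0}\operatorname{polylog}(d/\varepsilon)$.*

**Algorithm 1: $\mathrm{Round}(X,\varepsilon)$**

1. Factor $X$, up to error $\varepsilon/2$, into signed permutations and $c=O(1)$ local reflections $I-2Y_iY_i^\top$.
2. Replace each $Y_i$ by the frame $V_i$ of Lemma 3.3, with accuracy $\varepsilon/(8c)$. Use zero rows of $Y_i$ as the spare coordinates.
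3. Return the exact product, with $I-2V_iV_i^\top$ in place of $I-2Y_iY_i^\top$.

Each new factor is exactly orthogonal, has $O(\log(d/\varepsilon))$ bits, and differs from the old one by at most $4\|V_i-Y_i\|$. Both errors and word lengths add over the $c$ factors. Lemma 3.3 needs its input only to accuracy $(\varepsilon/d)^{O(1)}$, which Lemma 3.5(b) supplies. This proves Theorem 3.1.

Part (a) gives $b(d,d,\varepsilon)\le660\log(1/\varepsilon)+O(\log d)$ for $d\ge42$, and the fast algorithm has a larger constant. These bounds are asymptotic and are not a claim about 64-bit hardware.

## 4. The Sharp Exponent on Thin Stiefel Manifolds

For thin frames we can remove the large constant. We can also prescribe the squared length of the columns freely.

**Theorem 4.1 (strong approximation of frames).** *Let $L\ge4$, $d\ge26L^2k$ and $N\ge(16d)^{8L}$ be integers. For every $Y\in\mathcal{ST}(d,k)$ there is $A\in\mathbb Z^{d\times k}$ with*
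$$A^\top A=N I_k,\qquad \big\|A/\sqrt N-Y\big\|\le6\,N^{-\frac14+\frac1{2L-1}} .$$
*It can be found in expected time polynomial in $d$ and $\log N$.*

The lower bound of Theorem 2.2, with $N=4^b$, shows that $1/4$ cannot be improved. For $k=1$ and fixed $d\ge5$, Sardari (2019) obtains every exponent below $1/4$. Theorem 4.1 approaches $1/4$ only as $d/k$ grows, but it treats any number of columns, has explicit constants and is algorithmic.

A general $Y$ has no zero rows, so we create spare directions. We first build an exactly orthogonal integer frame with columns of length about $N^{1/4}$ that is almost orthogonal to $Y$. We then run digit elimination a second time, in the lattice spanned by this frame.

## 5. Convergence Results for Drift-Free Flows

We maximize a continuously differentiable function $F$ on $\mathcal O(d)$. Its Riemannian gradient is $\Omega(X)X$, where
$$\Omega(X)=\nabla F(X)X^\top-X\nabla F(X)^\top .$$
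Assume that $\Omega$ is $\Lambda$-Lipschitz on $\mathcal O(d)$ in the Frobenius norm. If $\nabla F$ is $L_0$-Lipschitz there, as Choromanski et al. assume, we may take $\Lambda=2L_0+2\max_{\mathcal O(d)}\|\nabla F\|$.

For a partition $\mathcal P$ of the coordinates, let $M[\mathcal P]$ keep the off-diagonal entries of $M$ inside the blocks and set all other entries to zero. Up to scaling of the step size, the uniform update of Choromanski et al. is
$$X\leftarrow\exp\big(\eta\,\Omega(X)[\mathcal P]\big)X$$
for a random partition into blocks of size $s$.

Rounding the whole matrix after each update would cancel the benefit of sparsity. We nest the partitions instead, so that most roundings involve small blocks.

**Definition 5.1 (nested sampling).** Fix integers $h\ge3$ and $K\ge1$ with $s=d/h^K\ge2$. The level-$K$ partition has one block. A refinement splits each block uniformly at random into $h$ parts whose sizes differ by at most one, and lowers the level by one.

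Blocks at level $j$ have size $\lfloor sh^j\rfloor$ or $\lceil sh^j\rceil$. For $j\ge1$ this is at least $6$, so Algorithm 1 applies to them.

**Algorithm 2: $\mathrm{Epoch}(j,\mathcal P,V,Y)$**

The current iterate is $VY$, and $V$ is block diagonal with respect to $\mathcal P$. Repeat the following $h$ times, then return $V$.

1. Compute $X=VY$ exactly and draw a fresh refinement $\mathcal P'$ of $\mathcal P$.
2. If $j=1$, let $U=\exp(\eta\,\Omega(X)[\mathcal P'])$. This is one *step*. Otherwise let $U=\mathrm{Epoch}(j-1,\mathcal P',I,X)$.
3. Replace $V$ by the result of applying Algorithm 1 to each $\mathcal P$-block of $UV$.

The optimizer iterates $X_{m+1}=\mathrm{Epoch}(K,\{\{1,\dots,d\}\},X_m,I)$. Each call makes $h^K=d/s$ steps.

**Theorem 5.2 (drift-free convergence).** *Let $0<\varepsilon\le\Lambda$ and $\eta=1/(4\Lambda)$. There is a rounding accuracy, with word length $b=O(\log(d\Lambda/\varepsilon))$, for which the following holds. Let $X_0\in\mathcal O_b(d)$, let $F^*$ be the maximum of $F$ on its connected component, and put*
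$$T=1+\big\lfloor32\cdot6^K\Lambda\,(F^*-F(X_0))/\varepsilon^2\big\rfloor .$$
*During the first $Td/s$ steps, every point at which the gradient is evaluated lies in $\mathcal O_{Kb}(d)$, and*
$$\frac1T\sum_{m<T}\mathbb E\,\|\Omega(X_m)\|_{\mathcal F}^2\le\varepsilon^2 .$$
*If $|\nabla F|_\infty/\Lambda$ is polynomially bounded in $d\Lambda/\varepsilon$, the expected amortized cost per step is one gradient evaluation and $d^2sh\operatorname{polylog}(d\Lambda/\varepsilon)$ bit operations, using schoolbook multiplication.*

For fixed $K$ and $h=\lfloor(d/2)^{1/K}\rfloor$, a step costs $d^{2+1/K}$ up to logarithms. The number of steps has the usual factor $d/s$ of block sampling, so sampling lowers the cost per step and not the total cost.

## 6. Conclusion

Exact orthogonality costs only a constant factor in word length over ordinary entrywise rounding, and it is compatible with sub-cubic stochastic updates. For thin frames at high accuracy the factor tends to two. We have not determined the factor for square matrices, where our bounds place it between $2$ and $660$ for $d\ge42$.

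## References

- Ablin, P., Peyré, G. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.
- Bahrdt, D., Seybold, M. Rational points on the unit sphere: approximation complexity and practical constructions. *ISSAC*, 2017.
- Canny, J., Donald, B., Ressler, E. A rational rotation method for robust geometric algorithms. *SoCG*, 1992.
- Choromanski, K., et al. Stochastic flows and geometric optimization on the orthogonal group. *ICML*, 2020.
- Dalal, R., Evra, S., Parzanchevski, O. Optimal expansion in unitary groups I. arXiv:2509.09047, 2025.
- Del Pia, A. Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386, 2026.
- Demmel, J., Dumitriu, I., Holtz, O. Fast linear algebra is stable. *Numer. Math.* 108, 2007.
- Fack, T. Finite sums of commutators in C\*-algebras. *Ann. Inst. Fourier* 32, 1982.
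- Foucault, A., Mamalet, F., Malgouyres, F. On orthogonal recurrent neural networks quantization. arXiv:2402.04012, 2024.
- Ghosh, A., Gorodnik, A., Nevo, A. Diophantine approximation and automorphic spectrum. *IMRN*, 2013.
- Gu, M., Eisenstat, S. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17, 1996.
- Guilloux, A. Existence et équidistribution des matrices de dénominateur $n$ dans les groupes unitaires et orthogonaux. arXiv:0709.2603, 2007.
- Han, A., Poirion, P.-L., Takeda, A. Efficient optimization with orthogonality constraint: a randomized Riemannian submanifold method. *ICML*, 2025.
- Hénon, M., Petit, J.-M. Good rotations. arXiv:math/9805088, 1998.
- Kliuchnikov, V. Synthesis of unitaries with Clifford+T circuits. arXiv:1306.3200, 2013.
- Kliuchnikov, V., Maslov, D., Mosca, M. Asymptotically optimal approximation of single qubit unitaries by Clifford and T circuits using a constant number of ancillary qubits. *Phys. Rev. Lett.* 110, 2013.
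- Micciancio, D., Peikert, C. Trapdoors for lattices: simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.
- Milenkovic, V. J., Milenkovic, V. Rational orthogonal approximations to orthogonal matrices. *Comput. Geom.* 7, 1997.
- Pollack, P., Treviño, E. Finding the four squares in Lagrange's theorem. *Integers* 18A, 2018.
- Rabin, M., Shallit, J. Randomized algorithms in number theory. *Comm. Pure Appl. Math.* 39, 1986.
- Sardari, N. T. Optimal strong approximation for quadratic forms. *Duke Math. J.* 168, 2019.
- Schmutz, E. Rational points on the unit sphere. *Cent. Eur. J. Math.* 6, 2008.
- Shalit, U., Chechik, G. Coordinate-descent for learning orthogonal matrices through Givens rotations. *ICML*, 2014.

## 7. APPENDIX

The existence proofs use only linear algebra and Lagrange's four-square theorem. The running times also use three published results.

- A nonnegative integer can be written as a sum of four squares in expected time polynomial in its bit length, unconditionally (Rabin & Shallit, 1986; Pollack & Treviño, 2018).
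- A QR factorization in dimension $d$ takes $O(d^{\omega_0})$ operations, with normwise backward error and loss of orthogonality at most $d^{O(1)}$ times the unit roundoff (Demmel et al., 2007).
- Given a $d\times k$ matrix of rank $k$, one can find in polynomial time $k$ independent rows such that no exchange of one row more than doubles the absolute determinant (Gu & Eisenstat, 1996).

### 7.1. Proof of the lower bound in Theorem 2.2

It suffices to consider the first column $v\in\mathcal{ST}_b(d,1)$ of the approximation.

Take a unit target $y$ with $\|y-e_1\|=2\varepsilon$. Then $v\ne e_1$ and $\|v-e_1\|\le3\varepsilon$. Hence
$$9\varepsilon^2\ge\|v-e_1\|^2=2(1-v_1)\ge2^{1-b},$$
which gives the first bound.

Now take $y=(1,\dots,1)/\sqrt d$. At most $\varepsilon^2d\le d/4$ entries of $v$ vanish, and the others have absolute value at least $2^{-b}$. Thus $4^b\ge3d/4$, which gives the second bound. ∎

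### 7.2. Proof of Lemma 3.2

Every integer $n$ with $|n|\le B^\ell/2$ has a *balanced expansion* $n=\sum_{l<\ell}B^lz_l$ with integers $|z_l|\le B/2$. This is clear for $\ell=1$. For $\ell>1$, write $n=z_0+Bn'$ with $|z_0|\le B/2$. Then $|n'|\le(B^{\ell-1}+1)/2$. Since $B$ is even, $|n'|\le B^{\ell-1}/2$, and induction applies.

For $i<j$, entry $(i,j)$ of the required identity reads
$$\sum_{l<\ell}B^lU_l[i,j]=R[i,j]-M\sum_{l<\ell}\sum_{p<i}U_l[p,i]\,U_l[p,j].\tag{2}$$
We construct rows $i=1,2,\dots$ in order. The right side depends only on earlier rows, and its absolute value is at most $B^\ell/4+Mr\ell B^2/4\le B^\ell/2$. Its balanced expansion defines row $i$.

The $i$th diagonal entry of (1) is $M\sum_{l,p}U_l[p,i]^2$, which lies in the stated range. ∎

### 7.3. Proof of Lemma 3.3

Let $u$ be the least power of two with $u\ge16\sqrt m$, and $B$ the least power of two with $B\ge u^2/\varepsilon$. Put
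$$q=B^3/u,\qquad\alpha=\sqrt{q^2-3B^4}.$$
Then $q=2^b$ with $b$ as claimed, and $\alpha$ is real because $q/B^2\ge32$.

Choose an integer matrix $A$ with $|A-\alpha Y|_\infty\le1$. The entries of $E=\alpha^2I-A^\top A$ are at most $2q\sqrt m+m\le B^3/4$ in absolute value. Define the integer matrix
$$R=q^2I-A^\top A=3B^4I+E .$$

Since $B\ge3r$, Lemma 3.2 applies with $\ell=3$ and $M=1$. Stack the three matrices $B^lI+U_l$, $l=0,1,2$. The Gram matrix of the stack agrees with $R$ off the diagonal. Its $i$th diagonal entry is at most
$$B^4+B^2+1+B^3/4\le2B^4\le R[i,i].$$

Delete the last row of each of the three matrices. This only decreases entry $(r,r)$ of the Gram matrix. For each $i$, write the remaining diagonal deficit as $a_1^2+\dots+a_4^2$ and append the four rows $a_je_i^\top$. We obtain an integer matrix $Z$ with $7r-3$ rows and $Z^\top Z=R$. Therefore
$$V=\frac1q\begin{pmatrix}A\\Z\end{pmatrix}$$
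satisfies $V^\top V=I$ exactly.

We have $\|Z\|^2=\|R\|\le3B^4+rB^3/4\le4B^4$. Also $\|A-qY\|\le(q-\alpha)+m\le\sqrt3B^2+m\le2B^2$. The error is thus at most $4B^2/q=4u/B\le\varepsilon$.

For the running time, solve (2) recursively. To process an interval of $n$ rows, process its first half, subtract that half's contribution from the right sides of the second half, and then process the second half. The subtraction is a matrix product costing $O(rn^{\omega_0-1})$ operations. The total is $O(r^{\omega_0})$ operations on numbers with $O(\log(m/\varepsilon))$ bits. The remaining work is one Gram matrix and $r$ four-square representations. ∎

### 7.4. Proof of Lemma 3.5(a)

**Block elimination.** Split the coordinates of an orthogonal matrix into $p$ groups. Process the block columns $i$ from left to right. For each $j>i$, a QR factorization gives an orthogonal transformation of row groups $i$ and $j$ that annihilates block $(j,i)$. Earlier zeros are preserved.

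The final matrix is orthogonal and block triangular, hence block diagonal. So the original matrix is a product of $p(p+1)/2$ orthogonal factors, each acting on at most two groups.

**From factors to reflections.** Let $r=\lfloor(d+3)/9\rfloor\ge1$. Since $d\le9r+5$, we can use $p\le14$ groups of size at most $r$, and $p\le10$ if $d\ge42$. This gives at most $105$, respectively $55$, factors.

A plane rotation is a product of two line reflections. By the real normal form, each factor is therefore a product of two symmetric orthogonal matrices on the same set of at most $2r$ coordinates.

For each such matrix $J$, one of $\pm J$ has a $(-1)$-eigenspace of dimension at most $r$. An orthonormal basis of that eigenspace vanishes on at least $d-2r\ge7r-3$ of the $d$ coordinates. Up to a diagonal sign matrix, $J$ is thus a local reflection or the identity. ∎

### 7.5. Proof of Lemma 3.5(b)

We avoid eigenvectors and use only QR factorizations. Write $P_{\langle S\rangle}$ for the matrix that acts as $P$ on an ordered list $S$ of coordinates and as the identity elsewhere.

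An element of $\mathcal O(2)$ is a rank-one reflection up to signs, and that reflection is local when $d\ge6$. If $d<36$, block elimination with singleton groups finishes the proof.

Otherwise let $n\ge4$ be the largest power of two with $9n\le d$. Block elimination with at most $36$ groups of size at most $n/2$ reduces the problem to $O(1)$ matrices $U_{\langle D_0\rangle}$ with $U\in\mathcal O(n)$.

**Balanced pairs.** For $P\in\mathcal O(r)$ with $r\le n$,
$$\begin{pmatrix}P&0\\0&P^\top\end{pmatrix}=(I-2YY^\top)\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad Y=\frac1{\sqrt2}\begin{pmatrix}P\\-I\end{pmatrix}.$$
So for disjoint lists $S,S'$, the matrix $P_{\langle S\rangle}P^\top_{\langle S'\rangle}$ is one local reflection times a permutation. For arbitrary $S,S'$, two local reflections suffice: insert $P^\top_{\langle S''\rangle}P_{\langle S''\rangle}$ in the middle, with $S''$ disjoint from both.

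**Halving.** Put $U_0=U$ and $n_j=n/2^j$, and define $J$ by $n_J=2$. Extend $D_0$ to disjoint lists $D_0,\dots,D_J$ of sizes $n_0,\dots,n_J$. For $j<J$, block elimination with four equal groups gives
$$(U_j)_{\langle D_j\rangle}=\prod_{i=1}^{10}(F_{j,i})_{\langle S_{j,i}\rangle},\qquad F_{j,i}\in\mathcal O(n_{j+1}),\quad S_{j,i}\subset D_j .$$
Define the next matrix by $U_{j+1}=F_{j,1}\cdots F_{j,10}$.

We now treat all scales simultaneously. Let $F_i=\bigoplus_{j<J}F_{j,i}\in\mathcal O(n-2)$ and $P_i=F_1\cdots F_i$. For $i\le10$ let $S_i$ concatenate the lists $S_{j,i}$, and let $S_{11}$ concatenate $D_1,\dots,D_J$. Then
$$\prod_{i=1}^{10}(F_i)_{\langle S_i\rangle}=\prod_{j=0}^{J-1}(U_j)_{\langle D_j\rangle},\qquad (P_{10})_{\langle S_{11}\rangle}=\prod_{j=1}^{J}(U_j)_{\langle D_j\rangle}.$$
Multiply the first identity by the inverse of the second, and substitute $F_i=P_{i-1}^\top P_i$ with $P_0=I$. This gives
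$$U_{\langle D_0\rangle}=\Big(\prod_{i=1}^{10}(P_i)_{\langle S_i\rangle}(P_i^\top)_{\langle S_{i+1}\rangle}\Big)\,(U_J)_{\langle D_J\rangle}.$$
The right side uses at most $21$ local reflections.

**Precision and time.** In any $2\times2$ block partition of an orthogonal matrix with square diagonal blocks, the two off-diagonal blocks have equal Frobenius norm. A nearly block triangular orthogonal matrix is therefore nearly block diagonal.

Suppose the input to a block elimination is within $\delta$ of an orthogonal matrix, and the unit roundoff is at most $\delta$. By backward stability of QR, the computed factors are within $d^{O(1)}\delta$ of orthogonal factors with the stated supports, and the product of those factors is within $d^{O(1)}\delta$ of the input.

There are $O(\log d)$ scales, so $O(\log^2d+\log(1/\varepsilon))$ working bits suffice. Each scale uses $O(1)$ QR factorizations and products. ∎

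### 7.6. A repair lemma

For an even base $B$, let $G_{\ell,r}$ be the vertical stack of $I_r,BI_r,\dots,B^{\ell-1}I_r$. Let $\Gamma_{\ell,r}$ be the stack of two copies of $G_{\ell,r}$ and four zero $r\times r$ blocks. It has $(2\ell+4)r$ rows.

**Lemma 7.1 (repair with small digits).** *Let $0\le m\le\ell-3$, $M=B^m$, $B\ge16r\ell$ and $\Gamma=\Gamma_{\ell,r}$. Let $R\in\mathbb Z^{r\times r}$ be symmetric with $|R|_\infty\le B^\ell/4$. If $m>0$, assume that its diagonal is even. Then there is an integer matrix $Z$ with $|Z|_\infty\le2B$ and*
$$\Gamma^\top Z+Z^\top\Gamma+MZ^\top Z=R .$$

*Proof.* Take the first $\ell$ blocks of $Z$ from Lemma 3.2. They settle the off-diagonal entries and contribute at most $B^\ell/64$ to each diagonal entry.

Take all remaining blocks diagonal. This leaves $r$ independent scalar equations
$$\sum_{l<\ell}(2B^lz_l+Mz_l^2)+M(a_1^2+\dots+a_4^2)=\nu,$$
where $|\nu|\le(\frac14+\frac1{64})B^\ell$, and $\nu$ is even if $m>0$.

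If $m>0$, choose balanced digits $z_0,\dots,z_{m-1}$ with $\sum_{l<m}B^lz_l\equiv\nu/2\pmod M$. Their terms total at most $M+M\ell B^2/4\le B^\ell/32$ in absolute value. Subtract them and divide by $M$. With $p=\ell-m\ge3$ and $y_j=z_{m+j}$, the equation becomes, in all cases,
$$\sum_{j<p}\big((B^j+y_j)^2-B^{2j}\big)+a_1^2+\dots+a_4^2=\rho,\qquad\rho\in\mathbb Z,\quad|\rho|\le B^p/2 .$$

For $j=p-1,\dots,0$, set $y_j=\lfloor\sqrt{B^{2j}+\rho}\rfloor-B^j$ and subtract the $j$th term from $\rho$. The first radicand is positive, and $|y_{p-1}|\le B/2+1$. After step $j$ we have $0\le\rho\le2(B^j+y_j)$.

Suppose $|y_j|\le2B$. For $j\ge2$ it follows that $0\le y_{j-1}\le\rho/(2B^{j-1})\le B+2$. For $j=1$ it follows that $0\le y_0\le\sqrt{6B}\le B$. The final remainder lies in $[0,2B+2]$, and we write it as a sum of four squares. ∎

### 7.7. Proof of Theorem 4.1

Let $u$ be the least even integer with $u\ge N^{1/(8L-4)}$, so $u\ge16d$. Set
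$$B=u^2,\qquad t=u^{2L-1},\qquad\ell=2L+2,\qquad n=(2\ell+4)k .$$
Then $t^2=B^{2L-1}$, $B^L=tu$ and $N\le t^4$. Since $(1+\frac1{8d})^{2L+3}\le1.1$, we also have
$$tB^2=u^{2L+3}\le1.1\,N^{\frac14+\frac1{2L-1}}.\tag{3}$$

**Step 1: choosing rows.** Choose a set $S$ of $k$ independent rows of $Y$ such that no single exchange more than doubles $|\det Y_S|$. Cramer's rule gives $|YY_S^{-1}|_\infty\le2$, so
$$\|Y_S^{-1}\|=\|YY_S^{-1}\|\le2\sqrt{dk}\le d .$$

Split the other rows into a set $S_1$ of size $(2L+4)n$, a set $S_2$ of size $Ln$, a single row $i_0$, and a set $S_3$ of size at least $n+k$. This is possible because
$$(3L+5)n+2k+1\le(12L^2+44L+43)k\le26L^2k .$$

**Step 2: an exact auxiliary frame.** Let $W_0\in\mathbb R^{d\times n}$ equal $\Gamma_{L,n}$ on $S_1$ and $G_{L,n}$ on $S_2$, and vanish on $i_0$ and $S_3$. Choose its rows on $S$ so that $Y^\top W_0=0$. The prescribed part has norm at most $2B^{L-1}=2t/u$, so $\|W_0\|\le(1+d)\,2t/u\le t/4$.

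Choose $Q\in\mathcal{ST}(d,n)$ supported on $S_3$ with $Y^\top Q=0$, and put
$$W=W_0+Q\,(t^2I-W_0^\top W_0)^{1/2}.$$
Then $W^\top W=t^2I$ and $Y^\top W=0$.

Round the rows of $W$ in $S\cup S_3$, with entrywise error at most $1$, to obtain an integer matrix $H_0$. Its defect satisfies
$$|t^2I-H_0^\top H_0|_\infty\le2t\sqrt d+d\le B^L/4 .$$
Apply Lemma 7.1 to this defect, with $L$ digits, $r=n$ and $m=0$. Add the solution to the rows $S_1$ of $H_0$. The result is an integer matrix $H$ with
$$H^\top H=t^2I,\qquad\|Y^\top H\|\le\|H-W\|\le2B\sqrt{dn}\le Bd .$$
It still equals $G_{L,n}$ on $S_2$ and vanishes on row $i_0$.

**Step 3: planting the digits.** Let $\Gamma=\Gamma_{\ell,k}$, an $n\times k$ matrix. We have $\Gamma^\top\Gamma=\gamma^2I$ with $\gamma\le2B^{\ell-1}=2t^2B^2$. By (3), $\alpha=\sqrt{N-\gamma^2/t^2}$ is real. Put
$$\Pi=HH^\top/t^2,\qquad A_*=\alpha(I-\Pi)Y+H\Gamma/t^2 .$$
Since $\Pi$ is an orthogonal projection and $\alpha\le t^2$,
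$$H^\top A_*=\Gamma,\qquad A_*^\top A_*=NI-\alpha^2Y^\top\Pi Y,\qquad\alpha\|\Pi Y\|\le tBd .$$

Round $A_*$ to an integer matrix $A_1$, with entrywise error at most $1$. The integer matrix $\Gamma-H^\top A_1$ has entries at most $t\sqrt d\le B^L/2$ in absolute value. Adding their balanced digits to the rows $S_2$ of $A_1$ cancels this discrepancy.

Next add $0$ or $1$ in row $i_0$ of each column, so that its squared length has the parity of $N$. We obtain an integer matrix $A_2$ with
$$H^\top A_2=\Gamma,\qquad|A_2-A_*|_\infty\le B .$$

**Step 4: the final repair.** The matrix $R=NI-A_2^\top A_2$ has even diagonal. Using $\|A_*\|\le t^2$ and $B\ge256d^2$, we get
$$|R|_\infty\le t^2B^2d^2+2t^2B\sqrt d+B^2d\le t^2B^3/4=B^\ell/4 .$$
Apply Lemma 7.1 with $r=k$ and $m=2L-1$, so that $M=t^2$. With its solution $Z$, set $A=A_2+HZ$. Then
$$A^\top A=A_2^\top A_2+\Gamma^\top Z+Z^\top\Gamma+t^2Z^\top Z=NI .$$

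Since $\sqrt N-\alpha\le\gamma/t$, the error satisfies
$$\|A-\sqrt NY\|\le\frac{2\gamma}t+\alpha\|\Pi Y\|+\|A_2-A_*\|+t\|Z\|\le4tB^2+3tBd\le5tB^2 .$$
The claimed bound follows from (3).

The rounding tolerances leave slack, so the real matrices need only be computed to $O(\log N)$ bits. Every step therefore takes expected polynomial time. ∎

### 7.8. Proof of the upper bound in Theorem 2.2

Put $\theta=\sqrt{k/d}$ and $\lambda=\log(1/\varepsilon)$. If $\theta>1/44$, complete the frame to an orthogonal matrix and apply Theorem 3.1. The bound then holds for a large enough $C$.

Otherwise let
$$b=\Big\lceil\frac{2\lambda+6+16\log(16d)}{1-22\theta}\Big\rceil,\qquad L=\Big\lfloor\min\Big\{\frac1{\sqrt{26}\,\theta},\ \frac b{4\log(16d)}\Big\}\Big\rfloor\ge4 .$$
Theorem 4.1 applies with $N=4^b$. Since $2L-1\ge L+1$, the negative logarithm of its error bound is at least
$$\frac b2-3-\frac{2b}{2L-1}\ \ge\ \frac b2-3-11\theta b-8\log(16d)\ \ge\ \lambda .$$
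Finally, $b\le(2+88\theta)\lambda+O(\log d)$. ∎

### 7.9. Proof of Theorem 5.2

All norms in this proof are Frobenius norms. Put $\Delta=F^*-F(X_0)$.

**Precision.** Define $\tau$ by $\Lambda^2\tau^2=\varepsilon^2/(12\cdot6^Kh^K)$. Step 3 of Algorithm 2 is executed at most $2Th^K$ times. We make the error of each execution at most $\tau/(2Th^K)$.

Because $\Omega$ vanishes at a maximizer, $\|\Omega\|\le2\Lambda\sqrt d$ everywhere, and integrating along a geodesic gives $\Delta=O(\Lambda d)$. Also $6^K\le d^2$. Hence $b=O(\log(d\Lambda/\varepsilon))$ suffices. Every query point is a product of $K$ matrices from $\mathcal O_b(d)$.

Let $\widetilde X$ be the shadow iterate obtained by applying the same exponentials without rounding. Orthogonal multiplication preserves norms, so $\|X-\widetilde X\|\le\tau$ at all times.

**Cost.** Apart from its recursive call, one pass at level $j$ costs $d^2sh^j$ bit operations up to logarithms. It occurs once every $h^{j-1}$ steps. Summing over the $K\le\log d$ levels gives the stated cost.

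**Ascent.** Consider a step with direction $A=\Omega(X)[\mathcal P']$. We have $\langle\Omega(X),A\rangle=\|A\|^2$ and $\|e^{\theta A}\widetilde X-X\|\le\theta\|A\|+\tau$. Therefore
$$F(e^{\eta A}\widetilde X)-F(\widetilde X)=\frac12\int_0^\eta\langle\Omega(e^{\theta A}\widetilde X),A\rangle\,d\theta\ge\frac\eta2\Big(\frac78\|A\|^2-\Lambda\tau\|A\|\Big)\ge\frac\eta4\|A\|^2-\frac\eta2\Lambda^2\tau^2.\tag{4}$$

**Sampling.** When a block of size $m\ge2h$ is split into parts of sizes $m_i$, a given pair stays together with probability
$$\frac{\sum_im_i(m_i-1)}{m(m-1)}\in\Big[\frac1{2h},\frac1h\Big].\tag{5}$$
The lower bound follows from convexity, and the upper bound from $m_i-1\le(m-1)/h$.

**Induction over levels.** Call a single step a level-$0$ epoch. Consider a level-$j$ epoch and condition on the past, including its partition $\mathcal P$ and its initial iterate $X$. Let $W$ be the sum of $\|A\|^2$ over its steps, and let $g=\|\Omega(X)[\mathcal P]\|$. For an orthogonal $Q$, put $\Phi(Q)=\|Q-I\|^2$.

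Let $Q$ be the product of the exponentials in the whole epoch, or in any fixed number of its initial sub-epochs. We claim that
$$\mathbb E\,\Phi(Q)\le6^j\eta^2\,\mathbb EW,\tag{6}$$
$$\mathbb EW\ge6^{-j}g^2-4\Lambda^2\tau^2(h^j-1).\tag{7}$$
For $j=0$, both hold because $W=g^2$ and $\|e^{\eta A}-I\|\le\eta\|A\|$.

To prove (6), let $Q'$ be the product over the next sub-epoch, whose partition is $\mathcal P'$. Then
$$\Phi(Q'Q)=\Phi(Q)+\Phi(Q')-2\langle Q-I,\,Q'^\top-I\rangle .$$
The diagonal terms of the inner product are nonnegative, since both matrices have nonpositive diagonals. The off-diagonal terms lie inside the blocks of $\mathcal P'$. Hence
$$\Phi(Q'Q)\le\Phi(Q)+\|Q[\mathcal P']\|^2+2\Phi(Q').$$
The partition $\mathcal P'$ is drawn after $Q$ is determined, so (5) yields
$$\mathbb E\Phi(Q'Q)\le(1+1/h)\,\mathbb E\Phi(Q)+2\,\mathbb E\Phi(Q').$$
Iterate this at most $h$ times and use (6) at level $j-1$. Since $2(1+1/h)^h<6$, we obtain (6) at level $j$.

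To prove (7), let $X'$ be the initial iterate of a sub-epoch with partition $\mathcal P'$. Comparison with the shadow iterates and (6) give
$$\mathbb E\|X'-X\|^2\le2\cdot6^j\eta^2\,\mathbb EW+8\tau^2 .$$
By (5) and the Lipschitz condition,
$$\mathbb E\|\Omega(X')[\mathcal P']\|^2\ge\frac1{2h}\Big(\frac{g^2}2-\Lambda^2\,\mathbb E\|X'-X\|^2\Big).$$
Summing (7) at level $j-1$ over the $h$ sub-epochs now gives
$$(1+6\Lambda^2\eta^2)\,\mathbb EW\ge\tfrac32\,6^{-j}g^2-4\Lambda^2\tau^2(h^j-h+1).$$
Since $1+6\Lambda^2\eta^2=11/8<3/2$, inequality (7) follows.

**Conclusion.** Let $W_m$ be the value of $W$ for the $m$th top-level epoch. Summing (4) gives
$$\sum_{m<T}W_m\le16\Lambda\Delta+2Th^K\Lambda^2\tau^2 .$$
At level $K$ we have $g=\|\Omega(X_m)\|$. By (7),
$$\frac1T\sum_{m<T}\mathbb E\|\Omega(X_m)\|^2\le6^K\Big(\frac{16\Lambda\Delta}T+6h^K\Lambda^2\tau^2\Big)\le\varepsilon^2 .$$
∎
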